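# A localized ellipsoidal approximation scheme for nonconvex homogeneous quadratic optimization with a fixed number of indefinite constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization of a quadratic form subject to $m\ge3$ convex homogeneous quadratic constraints, which define a bounded set, and $k$ indefinite ones. For every fixed $k$, a randomized scheme finds a $\frac{1}{2\ln m-5\ln\ln m+C(k)}$-approximation solution with polynomially many real operations. Thus the indefinite constraints affect only the additive constant of the bound, although the semidefinite relaxation has no finite ratio when $k\ge2$. The degree of the polynomial depends on $k$.

**Keywords** Quadratically constrained quadratic optimization · Ellipsoidal approximation · Approximation algorithm · Randomized rounding

**Mathematics Subject Classification** 90C20 · 90C26 · 90C59

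## 1 Introduction

This paper concerns the problem

$$
\begin{aligned}
(\mathrm Q_{[m,k]})\quad \max_{x\in\mathbb R^n}\ & x^TA_0x\\
\text{s.t. }\ & x^TA_ix\le1,\quad i=1,\dots,m,\\
& x^TB_jx\le1,\quad j=1,\dots,k,
\end{aligned}
$$

where the matrices are rational and symmetric, $A_1,\dots,A_m\succeq0$, and $A_0,B_1,\dots,B_k$ may be indefinite. We assume throughout that $\sum_{i=1}^mA_i\succ0$. The problem is NP-hard even for $k=0$. We say that an algorithm has ratio $\rho$ if it returns a feasible point whose value is at least $1/\rho$ times the optimum.

Xu, Li and Xia (2023) obtained the ratios $\lceil m/2\rceil$ for $k=0$ and $m$ for $k=1$ by merging convex constraints into ellipsoids. For any fixed $k$ and $T$, their scheme gives $\lceil m/T\rceil$ in polynomial time. Semidefinite programming (SDP) gives logarithmic ratios for $k\le1$, but no finite ratio for $k\ge2$. We prove the following.

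**Theorem 1** *For every fixed $k\ge0$ there are a constant $C(k)$ and a randomized polynomial-time algorithm that, for $m\ge3$ and with probability at least $1/2$, finds a feasible point $x$ of $(\mathrm Q_{[m,k]})$ with*

$$
x^TA_0x\ \ge\ \frac{v(\mathrm Q_{[m,k]})}{2\ln m-5\ln\ln m+C(k)}.
$$

Time here counts arithmetic operations, comparisons, real roots of univariate polynomials and Gaussian samples at unit cost. It is polynomial in the bit length of the input, with a degree depending on $k$. The constant $C(k)$ is not optimized, so the improvement over earlier bounds is for large $m$.

Section 2 reviews earlier results and states those that we use. Section 3 develops the scheme and proves Theorem 1. Section 4 compares it with the SDP relaxation, and Section 5 concludes.

**Notation.** $v(\cdot)$ is the optimal value of a problem. We write $|x|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and

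$$
|x|_i=(x^TA_ix)^{1/2},\qquad \|x\|=\max_{1\le i\le m}|x|_i,\qquad L=\ln m,\qquad \rho_m=2L-5\ln L .
$$

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $M_+$ is the positive part of $M$.

## 2 Preliminary

### 2.1 Polynomially solvable cases

Quadratic problems with a fixed total number of constraints are tractable (Barvinok 1993; Grigoriev and Pasechnik 2005; Bienstock 2016). We use two results of this kind.

**(F1)** A system of a fixed number of quadratic equations and inequalities can be solved, or declared infeasible, in polynomial time. This is Theorem 1.2 of Grigoriev and Pasechnik (2005), after adding squared slack variables.

**(F2)** Given polynomials in a fixed number of variables, one can compute a sign-invariant cylindrical decomposition, with a point in every cell, in time polynomial in their number and degree (Basu et al. 2006, Chapter 11). In particular, quantifiers can be eliminated in polynomial time.

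The convex programs below are well bounded, and the ellipsoid method solves them to the required inverse polynomial accuracy (Grötschel et al. 1988).

### 2.2 Approximation approaches

The SDP relaxation replaces $xx^T$ by a matrix $X\succeq0$. For $k=0$, Nemirovski et al. (1999) proved the ratio $2\ln(2m\mu)$, where $\mu\le m$ is a rank parameter. Juditsky and Nemirovski (2020) proved $3\ln(\sqrt3\,m)$ for a wider class of sets. Gaussian rounding with a union bound gives $2\ln m-\ln\ln m+O(1)$, which we regard as folklore.

For $k=1$, He et al. (2008) proved $2\ln(174m\mu)$, which is at most $3\ln m+O(1)$ after rank reduction. They also showed that the ratio is unbounded with more indefinite constraints. For $k\ge2$ we know of no published data-independent ratio below $\lceil m/T\rceil$.

We need two Gaussian estimates and one fact about ellipsoids.

**(F3)** If $g$ is a centered Gaussian vector and $M$ is symmetric, then $g^TMg\ge\mathbb E\,g^TMg$ with probability greater than $3/100$ (He et al. 2008, Lemma 3.1).

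**(F4)** If moreover $\mathbb E|g|_i^2\le\tau$, then $\mathbb E\,\varphi(|g|_i^2)\le\mathbb E\,\varphi(\tau\gamma^2)$ for convex nondecreasing $\varphi$, where $\gamma\sim N(0,1)$. This follows from diagonalization and Jensen's inequality. For $\tau=1$ it gives $\mathbb E\exp(|g|_i^2/4)\le\sqrt2$.

**(F5)** A symmetric convex body $S\subset\mathbb R^d$ has a unique Löwner–John ellipsoid $G\mathbb B$ with $G\succ0$. It depends continuously on $S$, and $S\subset G\mathbb B\subset\sqrt d\,S$.

Several ideas below have precedents. Parametrizing points by a few multipliers follows Barvinok (1993) and Grigoriev and Pasechnik (2005). The exchange step in Lemma 4 follows Bárány's (1982) proof of the colorful Carathéodory theorem. The walk in Lemma 6 adapts that of Lovett and Meka (2015). Reducing covariance by guessing is in the spirit of Barak et al. (2011).

## 3 Localized ellipsoidal approximation scheme

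Fix $d$. For symmetric matrices $C_1,\dots,C_d$ and $\lambda\in\mathbb R^d$, put

$$
Q(x,y)=(x^TC_jy)_{j=1}^d,\qquad Q(x)=Q(x,x),\qquad M_\lambda=\sum_j\lambda_jC_j,\qquad r=2d(d^2+d+1).
$$

Unless stated otherwise, constants in $O(\cdot)$ depend only on $d$. By repeating constraints, we may assume that $m$ exceeds any such constant. Theorem 1 will follow from a feasibility statement.

**Theorem 2** *Let $d$ be fixed, $\beta\in\mathbb R^d$ and $\delta>0$. Suppose that some $x^*$ satisfies $\|x^*\|\le1$ and $Q(x^*)\le\beta$. In time polynomial in $m$ and $n$, and with probability at least $1/2$, one can find $x$ with*

$$
\|x\|^2\le\rho_m+O(1),\qquad Q(x)\le\beta+\delta\mathbf 1 .
$$

We first show that $x^*$ lies in an ellipsoid with few parameters, on which the variation of $Q$ is comparable to the errors that can be corrected. We use this twice: with the Euclidean norm to remove bad scaling, and with $\|\cdot\|$ to prepare the rounding.

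### 3.1 Localization and correction

Let $\mathcal C\subset\mathbb R^n$ be compact and convex. A *certificate* for $\lambda$ is a pair $D_\lambda\succ0$, $P_\lambda\succeq0$ with

$$
M_\lambda\preceq D_\lambda+P_\lambda,\qquad x^TD_\lambda x\le3\quad(x\in\mathcal C).
$$

Then $H_\lambda=2D_\lambda+2P_\lambda-M_\lambda$ satisfies $H_\lambda\succeq\pm M_\lambda$ and $H_\lambda\succeq D_\lambda$.

**Lemma 3** *Let $x^*\in\mathcal C$. Let $\Lambda\subset\mathbb R^d$ be compact, star-shaped about $0$, and contain a neighborhood of $0$. Fix a certificate for each $\lambda\in\Lambda$. Then there are a $d\times d$ matrix $G\succ0$, $O(1)$ points $\lambda_a\in\Lambda$, and weights $p_a\ge0$ with sum $d$, for which the following holds. Put*

$$
H_0=\sum_ap_aH_{\lambda_a},\qquad P=2\sum_ap_aP_{\lambda_a},\qquad c=\arg\min_{z\in\mathcal C}\ (z^TH_0z-2z^TPx^*),
\tag{1}
$$

*and let $H=\sqrt d\,H_0$, $u=x^*-c$ and $q=Q(u,x^*)$. Then*

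*(i) $\{\lambda\in\Lambda:|\lambda^Tq|\le1\}\subset G\mathbb B\subset\sqrt d\,\mathrm{conv}(\pm\Lambda)$;*

*(ii) $-H\preceq M_{Ge_j}\preceq H$ for every $j$;*

*(iii) $u^THu$, $|Gq|$, $|GQ(c,u)|$ and $|G(Q(c)-Q(x^*))|$ are $O(1)$.*

*Proof* The vectors $Q(x^*-z,x^*)$, $z\in\mathcal C$, are bounded. Hence the sets

$$
\{\lambda\in\Lambda:|\lambda^TQ(x^*-z,x^*)|\le\omega\},\qquad z\in\mathcal C,\ \omega\ge1,
$$

lie between two fixed balls. Take a polytope $\mathcal G$ of positive definite matrices that contains the Löwner–John matrices of their symmetric convex hulls. Triangulate $\mathcal G$ so finely that $G\mathbb B\subset2G'\mathbb B$ whenever $G,G'$ lie in one simplex.

To each vertex $G'$ assign $d$ points of $\Lambda\cap2G'\mathbb B$ with largest absolute determinant. By Cramer's rule, every point of that set is a combination of them with coefficients in $[-1,1]$.

For $G\in\mathcal G$, let the $\lambda_a$ be the points assigned to the vertices of its simplex, and let $p_a$ be the barycentric coordinate of the corresponding vertex. Then $H_0$, $P$, $c$ and $q$ are continuous in $G$. So is the set

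$$
\Lambda(G)=\{\lambda\in\Lambda:|\lambda^Tq|\le\omega\},\qquad \omega=\max\{1,(u^TH_0u)^{1/2}\},
$$

since it is the image of $\Lambda$ under $\lambda\mapsto\lambda/\max\{1,|\lambda^Tq|/\omega\}$. By (F5) and Brouwer's theorem, some $G\mathbb B$ is the Löwner–John ellipsoid of $\mathrm{conv}(\pm\Lambda(G))$. This proves (i).

For every vertex $G'$ of the simplex of $G$, we have $\Lambda(G)\subset\Lambda\cap2G'\mathbb B$. Thus, for $\lambda\in\Lambda(G)$, the matrices $\pm M_\lambda$ are dominated by the sum of the $d$ matrices $H_{\lambda_a}$ belonging to $G'$. Averaging over the vertices gives $\pm M_\lambda\preceq H_0$, and (F5) gives (ii).

Write $H_0=D+P-M_{\bar\lambda}$, where $D=2\sum p_aD_{\lambda_a}$ and $\bar\lambda=\sum p_a\lambda_a\in4dG\mathbb B$. By (F5), $|\bar\lambda^Tq|\le4d^{3/2}\omega$. The optimality of $c$ gives $u^T(H_0c-Px^*)\ge0$, so

$$
u^TH_0u\le u^T(H_0-P)x^*=u^TDx^*-\bar\lambda^Tq\le12d+4d^{3/2}\omega .
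$$

Hence $\omega=O(1)$, and $|Gq|\le\sqrt d\,\omega$. By (ii), $|GQ(u)|=O(1)$. The remaining bounds follow from $Q(c,u)=q-Q(u)$ and $Q(c)-Q(x^*)=Q(u)-2q$. □

Let $\mathcal V\subset\mathbb R^n$ be compact and contain $0$. We call $(G,q)$ *regular* for $(\mathcal V,\delta)$ if, whenever

$$
|G^{-1}\lambda|=2,\qquad|\lambda^Tq|\le\tfrac12,\qquad\delta|\lambda|\le\tfrac12,
\tag{2}
$$

every subspace of codimension at most $r$ contains some $v\in\mathcal V$ with $v^TM_\lambda v\ge\frac12$.

**Lemma 4** *Let $(G,q)$ be regular for $(\mathcal V,\delta)$. Let $c,x_0\in\mathbb R^n$ and $b\in\mathbb R^d$, with $|Gq|$ and $|G(Q(c)-b)|$ both $O(1)$. There are $\nu=2d(d+1)$ vectors $v_l\in\mathcal V$, with $Q(v_l,c)=Q(v_l,x_0)=0$, that have the following property. Suppose that $Q(v_l,x)=0$ for all $l$, and that*

$$
e=|G(Q(x)-b)|+|G(Q(x-c,x)-q)|
$$

*is below a small constant. Then there are $\tau=O(e)$ and $\alpha_l=O(\sqrt e)$ such that*

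$$
x'=x+\tau(x-c)+\sum_l\alpha_lv_l\quad\text{satisfies}\quad|Q(x')-b|\le\delta .
$$

*Proof* Call $v,v'$ orthogonal if $Q(v,v')=0$, and let $Z=\mathrm{conv}([-q,q]\cup\delta\mathbb B)$. Treat the $2d$ targets $t=\pm G^{-1}e_j/4$ in turn. Consider the $(d+1)$-tuples of pairwise orthogonal vectors of $\mathcal V$ that are orthogonal to $c$, $x_0$ and all vectors chosen for earlier targets. The zero tuple qualifies. Choose a tuple that minimizes the distance, in the norm $|G\cdot|$, from $t$ to $\mathrm{conv}(Z\cup\{Q(v_l)\}_l)$.

Suppose that this distance is positive, with nearest point $p$. Let $\lambda$ be the positive multiple of $G^2(t-p)$ with $|G^{-1}\lambda|=2$. On the convex hull, $\lambda^Tz\le\lambda^Tp<\lambda^Tt\le\frac12$. Taking $z\in Z$ shows that (2) holds.

By Carathéodory's theorem in the supporting hyperplane, $p$ is a convex combination that omits some $Q(v_l)$. Regularity lets us replace this $v_l$ by a vector $v$ with $\lambda^TQ(v)\ge\frac12>\lambda^Tp$, since orthogonality imposes at most $r$ linear conditions. The segment from $p$ to $Q(v)$ then comes closer to $t$, a contradiction. So each target lies in its convex hull.

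For $y\in\mathbb R^d$, combine the representations of the targets with weights $4|y_j|$. This gives continuous piecewise linear functions $\alpha_l^2\ge0$, $\tau$ and $s$ of $y$, all $O(|y|)$, such that

$$
\sum_l\alpha_l^2Q(v_l)+2\tau q+\delta s=G^{-1}y .
$$

Put $u=x-c$. The identity $Q(u)=Q(c)-Q(x)+2Q(u,x)$ shows that $|GQ(u)|=O(1)$. By orthogonality,

$$
Q(x')=Q(x)+2\tau Q(u,x)+\tau^2Q(u)+\sum_l\alpha_l^2Q(v_l).
$$

Therefore, for $|y|\le2e$,

$$
G(Q(x')+\delta s-b)=y+G(Q(x)-b)+O(e^2).
$$

By Brouwer's theorem this map has a zero in that ball, and there $|s|\le1$. □

### 3.2 Reduction to well-scaled problems

Choose coordinates in which $\sum_iA_i=mI$, so that $|x|\le\|x\|\le\sqrt m\,|x|$. Let $\eta=m^{-3}$.

**Proposition 5** *Under the assumptions of Theorem 2, one can compute in polynomial time a list of triples $(c,R,f)$. Here $c\in\mathbb R^n$, $R\in\mathbb R^{n\times n}$, $f:\mathbb R^n\to\mathbb R^{2d}$ is a quadratic map, and all entries and coefficients are $O(1)$. For one of these triples:*

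*(i) some $y^*$ with $|y^*|=O(1)$ satisfies $\|c+Ry^*\|\le1+\eta$ and $|f(y^*)|\le\eta$;*

*(ii) if $|y|\le m$ and $|f(y)|\le4\eta$, then some $x'$ satisfies $Q(x')\le\beta+\delta\mathbf1$ and $|x'-c-Ry|=O(m^{-3/2})$.*

*Proof* Take $\mathcal C=\mathbb B$ and

$$
\Lambda=\{\lambda:\ \delta|\lambda|\le1,\ M_\lambda\text{ has at most }r\text{ eigenvalues greater than }1\}.
$$

For $\lambda\in\Lambda$, the range of $(M_\lambda-I)_+$ is spanned by at most $r$ columns of spectral projectors of $M_\lambda$. A column belonging to the eigenvalue $s_0$ is the limit of $(s_0-s)(M_\lambda-sI)^{-1}e_l$ as $s\to s_0$. So there is $P_\lambda\succeq0$ within distance $1$ of $(M_\lambda-I)_+$ whose range is spanned by at most $r$ vectors of the form

$$
(M_\lambda-sI)^{-1}e_l .
\tag{3}
$$

With $D_\lambda=2I$, this is a certificate.

Apply Lemma 3. The quantities in (1) take the form

$$
H_0=4dI-M_{\bar\lambda}+YWY^T,\qquad c=(H_0+\alpha I)^{-1}Y\zeta,
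$$

where $Y$ has $O(1)$ columns of the form (3) and $\alpha\ge0$ is a Lagrange multiplier. Let

$$
\tilde H=H+\sum_j(M_{Ge_j}c)(M_{Ge_j}c)^T,
$$

and let $R$ be the Cholesky factor with $RR^T=\tilde H^{-1}$. With $b=Q(x^*)$ and $x=c+Ry$, define

$$
f(y)=\big(G(Q(x)-b),\ G(Q(x-c,x)-q)\big).
$$

By Lemma 3(iii), $y^*=R^{-1}(x^*-c)$ has norm $O(1)$, and clearly $f(y^*)=0$. The coefficients of $f$ are $O(1)$ by Lemma 3(ii), (iii) and the choice of $\tilde H$.

Apart from $O(1)$ indices $l$, which we enumerate, this construction depends on a vector $\pi$ of $O(1)$ real parameters. These are the $\lambda$ and $s$ in (3), together with $\bar\lambda,W,\alpha,\zeta,G,q,b$. Call $\pi$ *admissible* if:

- the inverses exist, $G\succ0$, $\tilde H\succeq I$ and $b\le\beta$;
- the entries of $c,R$ and the coefficients of $f$ obey the constant bounds just obtained;
- $M_\lambda$ has at least $r+1$ eigenvalues $\ge\frac12$ whenever (2) holds.

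The parameter constructed above is admissible, because by Lemma 3(i) no $\lambda$ satisfying (2) lies in $\Lambda$.

Every entry of $c,R$ and every coefficient of $f$ has the form $\phi(\pi)\sqrt{\psi(\pi)}$, with rational functions $\phi,\psi$ of polynomial degree. The number of eigenvalues above a threshold is determined by the coefficient signs of a shifted characteristic polynomial, by Descartes' rule. Thus (F2) applies both to admissibility and to the comparison of these quantities with all points of a grid of inverse polynomial mesh.

List the triple of one parameter from each admissible cell. One listed triple is entrywise within the mesh of the triple constructed above, so it satisfies (i) if the mesh is small enough.

For this triple, $(G,q)$ is regular for $(\mathbb B,\delta)$, and $f(0)=(G(Q(c)-b),-Gq)$ is $O(1)$. Apply Lemma 4 with $x_0=x=c+Ry$ and $e=O(\eta)$. Since $\|R\|\le1$ and $b\le\beta$, this gives (ii). □

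### 3.3 Rounding

The next lemma rounds a distribution on which the quadratic forms have small spectral norm. The offsets $a_i$ leave room for the correction of Lemma 4.

**Lemma 6** *There is a constant $C_1=C_1(d)$ with the following property. For every $C_2$ there is a constant $a=a(d,C_2)$ such that the following holds for large $m$, with $\rho=\rho_m+a$. Let a vector $\mu$, a matrix $V$, symmetric matrices $\hat C_1,\dots,\hat C_d$ and numbers $a_i\in[0,C_2]$ satisfy*

$$
|\mu|_i^2+\mathrm{Tr}(V^TA_iV)\le1,\qquad\|\hat C_j\|\le\frac1L,\qquad\sum_ie^{3\sqrt L\,a_i}\le C_2m .
$$

*Then in polynomial time, with probability at least $1/2$, one can find $\xi$ such that for all $i,j$,*

$$
|\xi^T\hat C_j\xi-\mathrm{Tr}\,\hat C_j|\le\frac{C_1}L,\qquad|\mu+V\xi|_i\le\sqrt\rho-a_i+\frac1{\sqrt L}.
$$

*Proof* After an orthogonal change of the index $j$, the $\hat C_j$ are orthogonal in the trace inner product and have spectral norm at most $\sqrt d/L$. Let $\phi_j=\|\hat C_j\|_F$. Constants $r_0$ and $\kappa$, depending only on $d$, are fixed below. Call $j$ *large* if $\phi_j\ge\sqrt d/(\kappa L)$. For large $j$, put $S_j=\hat C_j/\phi_j$, so that $\|S_j\|\le\kappa$.

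*The walk.* Draw $\zeta_0\sim N(0,I/2)$. Let $U$ be the span of the vectors $w_j=S_j\zeta_0$ for large $j$. Take a cube in $U$, centered at $0$, with half-side $r_0$. For each vertex $v$, write $x_{l,v}=\mu+V(\zeta_l+v)$. The pair $(i,v)$ is *frozen* from the first step $l$ at which

$$
|x_{l,v}|_i^2\ge t_i:=(\sqrt\rho-a_i)^2 .
$$

Let $N=2\lceil L^3\rceil$ and $h=1/(2N)$. For $0\le l<N$, set

$$
\zeta_{l+1}=\zeta_l+\sqrt h\,\Pi_lg_l,
$$

where the $g_l$ are independent standard Gaussian vectors. Here $\Pi_l$ projects onto the orthogonal complement of $U$, of all $S_jU$, and of $V^TA_ix_{l,v}$ for all frozen pairs. Let $n_l$ be the number of frozen pairs at step $l$.

*Few pairs freeze.* Fix $(i,v)$, and let $\varphi(x)=(|x|_i^2-t_i+1)_+$. This function is convex and $\zeta_l$ is a martingale. By Doob's inequality, the pair is frozen by step $l$ with probability at most $\mathbb E\varphi(x_{l,v})$.

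Suppose that $\tau=\frac12+lh\ge\frac34$. Take $\gamma\sim N(0,\tau)$ and standard Gaussian vectors $g_s'$, independent of each other and of the walk. Then

$$
\bar\zeta=\zeta_l+\sqrt h\sum_{s<l}(I-\Pi_s)g_s'
$$

has distribution $N(0,\tau I)$. Given the walk, $\bar\zeta-\zeta_l$ is a centered Gaussian vector whose covariance dominates one quarter of the projector onto $U$. By Jensen's inequality, the conditional expectation of $\varphi(\gamma\mu+V\bar\zeta)$ does not increase if we reduce the covariance to exactly this matrix.

The resulting Gaussian density on $\mathbb R\times U$ is bounded below by a constant on the unit ball around $(1,v)$. The average of a convex function over a ball is at least its value at the center. As $\varphi\ge0$, we obtain from (F4) that

$$
\mathbb E\varphi(x_{l,v})\le O(1)\,\mathbb E\varphi(\gamma\mu+V\bar\zeta)\le O(1)\,\mathbb E(\gamma^2-t_i+1)_+=O\big(L^{-1/2}e^{-t_i/(2\tau)}\big).
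$$

For large $m$ we have $L\le\rho\le3L$. Also $t_i\ge\rho-2\sqrt\rho\,a_i$ and $1/\tau\ge2-\tau$. Summing over the pairs, and using monotonicity of $n_l$ for the earlier steps, we get

$$
\mathbb E\,n_l=O\big(C_2e^{-a/2}L^2e^{-L\min\{1/4,\ 1/2-lh\}/2}\big).
\tag{4}
$$

Hence $h\sum_{l<N}\mathbb E\sqrt{n_l}=O(\sqrt{C_2}\,e^{-a/4})$. Choose $a$ so that this sum is at most $1$.

*The convex constraints.* By (4), $n_0=0$ with probability $1-o(1)$. One step changes $|x_{l,v}|_i^2$ by

$$
2\sqrt h\,x_{l,v}^TA_iV\Pi_lg_l+h\,|V\Pi_lg_l|_i^2 .
$$

The first term vanishes for a frozen pair. Otherwise it is conditionally Gaussian with variance at most $4h\rho=O(L^{-2})$, so it exceeds $1$ with probability $e^{-\Omega(L^2)}$. By (F4) and Markov's inequality, the second terms have sum greater than $1$ with probability at most $(2/e)^{N/2}$.

A union bound shows that, with probability $1-o(1)$, all pairs satisfy $|x_{N,v}|_i^2\le t_i+2$. By convexity, every $\xi=\zeta_N+w$ with $w\in U$ and $|w|\le r_0$ then satisfies the second assertion.

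*The quadratic forms.* For symmetric $S$, the difference $\zeta_N^TS\zeta_N-\mathrm{Tr}\,S$ equals

$$
\Big(\zeta_0^TS\zeta_0-\tfrac12\mathrm{Tr}\,S\Big)+2\sqrt h\sum_l\zeta_l^TS\Pi_lg_l+h\sum_l\big(g_l^T\Pi_lS\Pi_lg_l-\mathrm{Tr}(S\Pi_l)\big)-h\sum_l\mathrm{Tr}(S(I-\Pi_l)).
$$

Since $\mathbb E\zeta_l\zeta_l^T\preceq I$, each of the first three terms has second moment at most $2\|S\|_F^2$. The last is at most $\|S\|_F\,h\sum_l\sqrt{d+d^2+n_l}$ in absolute value. Thus there is $r_1=r_1(d)$, independent of $r_0$ and $\kappa$, such that with probability at least $0.9$,

$$
|\zeta_N^T\hat C_j\zeta_N-\mathrm{Tr}\,\hat C_j|\le r_1\phi_j,\qquad|\hat C_j\zeta_N|\le r_1\phi_j\qquad\text{for all }j.
\tag{5}
$$

Set $r_0=2\sqrt d\,r_1$. The matrix $\Gamma=(2w_j^Tw_{j'})$ has mean $I$, and its entries have variance at most $2\kappa^2$. So $\|\Gamma-I\|\le\sqrt\kappa$ with probability $1-O(\kappa)$. In that case $w=\sum_j\theta_jw_j$ satisfies $|w|\le|\theta|$.

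Since $\zeta_N-\zeta_0$ is orthogonal to $S_jU$, for large $j$ we have

$$
(\zeta_N+w)^TS_j(\zeta_N+w)-\mathrm{Tr}\,S_j=(\zeta_N^TS_j\zeta_N-\mathrm{Tr}\,S_j)+(\Gamma\theta)_j+w^TS_jw .
$$

On $|\theta|\le r_0$, this vector differs from $\theta$ by at most $r_0/2+\sqrt\kappa\,r_0+\sqrt d\,\kappa r_0^2$. For small $\kappa$ this is at most $r_0$, so Brouwer's theorem gives a zero, which (F2) finds. Put $\xi=\zeta_N+w$. For each remaining $j$, (5) bounds the error by $(r_1+2r_0r_1+r_0^2)\phi_j=O(1/L)$. □

### 3.4 Approximation of well-scaled problems

In this subsection $\sigma\ge1$, and "polynomial" means polynomial in $m$, $n$ and $\sigma$.

**Algorithm 1** Localized ellipsoidal approximation

**Input:** $A_1,\dots,A_m$, $C_1,\dots,C_d$, a target $b$ and a tolerance $\delta$.

(a) For each multiplier on a grid, find correcting vectors or a certificate.

(b) Enumerate approximations of the ellipsoid of Lemma 3.

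(c) Find an SDP solution whose covariance is small relative to this ellipsoid.

(d) Round it by Lemma 6 and correct the result by Lemma 4.

**Output:** a point satisfying (6), if one is found.

**Proposition 7** *Suppose that $\|A_i\|,\|C_j\|\le\sigma$, $A_m\succeq I/\sigma$ and $1/\sigma\le\delta\le1$. Suppose also that some $x^*$ satisfies $\|x^*\|\le1$ and $|Q(x^*)-b|\le\delta$. Then Algorithm 1 finds in polynomial time, with probability at least $1/2$, a point $x'$ with*

$$
\|x'\|^2\le\rho_m+O(1),\qquad|Q(x')-b|\le3\delta .
\tag{6}
$$

*Proof* Let $\mathcal C=\{x:\|x\|\le1\}$. Runs on wrong guesses are stopped at the time bound, and all outputs are checked against (6).

*Step (a).* Take a grid of small inverse polynomial mesh in $\{\lambda:\delta|\lambda|\le1\}$. For each grid point $\lambda$ we try to choose $g_1,\dots,g_{r+1}$ in turn. Let $F$ be the subspace of vectors $v$ with $v^TM_\lambda g_l=0$ for all $g_l$ already chosen. Approximately solve

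$$
\max\{\mathrm{Tr}(M_\lambda X):\ X\succeq0,\ \mathrm{range}(X)\subset F,\ \mathrm{Tr}(A_iX)\le1\ \text{for all }i\}
$$

and its dual. One of two cases occurs.

In the first case we find a feasible $X$ of value at least $1$. By (F3), (F4) and Markov's inequality, $g\sim N(0,X)$ satisfies

$$
g^TM_\lambda g\ge1,\qquad\sum_i\exp(|g|_i^2/4)\le100m
\tag{7}
$$

with probability greater than $0.01$. We resample until (7) holds, and take $g$ as the next vector.

In the second case we find $w\ge0$ with $\sum w_i\le2$ and $M_\lambda\preceq\sum w_iA_i$ on $F$. Then $D_\lambda=A_m+\sum w_iA_i$ and $P_\lambda=(M_\lambda-D_\lambda)_+$ form a certificate, with $\mathrm{rank}\,P_\lambda\le r$, and we stop. This certificate is valid on the whole segment $[0,\lambda]$.

Let $\Lambda$ be the union of these segments and the ball of radius $1/(\sqrt d\,\sigma^2)$, on which $(A_m,0)$ is a certificate. Let $\mathcal V$ consist of $0$ and the sets $\{\sum_l\alpha_lg_l:|\alpha|\le1\}$ for the grid points at which all $r+1$ vectors were found. For such a grid point $\lambda$, every subspace of codimension at most $r$ contains some $v\in\mathcal V$ with $v^TM_\lambda v\ge1$.

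*Step (b).* Apply Lemma 3. The matrices $G,G^{-1},H,H^{-1}$, the vector $q$ and the set $\mathcal V$ have polynomial bounds that do not depend on the mesh.

Let $\lambda$ satisfy (2). For a fine enough mesh, its nearest grid point $\lambda'$ has $|G^{-1}\lambda'|>1$ and $|\lambda'^Tq|\le1$. By Lemma 3(i), $\lambda'\notin\Lambda$, so all $r+1$ vectors were found for $\lambda'$. It follows that $(G,q)$ is regular for $(\mathcal V,\delta)$. The same argument applies after small inverse polynomial perturbations of $G$ and $q$.

The ellipsoid is determined by $O(1)$ choices of certificates and $O(1)$ polynomially bounded real numbers. These numbers describe the $\lambda_a$, the $p_a$, and the vector $Px^*$, which lies in a known space of bounded dimension. We enumerate them to inverse polynomial accuracy, together with $G$, $q$ and $b^*=Q(x^*)$.

By strong convexity, the minimizer $c$ in (1) is stable under these perturbations. So, after doubling $H$, one guess has $c\in\mathcal C$, is regular, satisfies Lemma 3(ii), (iii), and obeys

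$$
|b^*-b|\le2\delta,\qquad|G(Q(x^*)-b^*)|\le\frac1{2L},\qquad|G(Q(x^*-c,x^*)-q)|\le\frac1{2L}.
$$

*Step (c).* Let $\mathcal X$ be the convex set of first and second moments of random vectors $x$ such that

$$
\mathbb E|x|_i^2\le1+\frac1L,\qquad|G(\mathbb EQ(x)-b^*)|\le\frac1L,\qquad|G(\mathbb EQ(x-c,x)-q)|\le\frac1L .
\tag{8}
$$

The point mass at $x^*$ satisfies (8) with slack. Write $y=H^{1/2}(x-c)$ and $y^*=H^{1/2}(x^*-c)$, so that $|y^*|=O(1)$.

Starting from $z=0$, approximately minimize the largest eigenvalue of $\mathbb E(y-z)(y-z)^T$ over $\mathcal X$. If we find a value at most $1/L$, we stop. Otherwise the minimax theorem supplies $Y\succeq0$ with $\mathrm{Tr}\,Y=1$ and

$$
(y^*-z)^TY(y^*-z)\ge\frac1{2L}.
$$

In this case, draw $g\sim N(0,Y)$, replace $z$ by $z+g/(10\sqrt{2L})$, and repeat.

With probability at least $1/20$, we have both $g^T(y^*-z)\ge1/\sqrt{2L}$ and $|g|^2\le10$. Then $|y^*-z|^2$ decreases by at least $1/(20L)$. Hence the procedure stops within $O(L)$ rounds with probability $20^{-O(L)}=m^{-O(1)}$, and polynomially many trials suffice.

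We obtain a mean $\mu$ and a covariance $\Sigma$ that satisfy (8) and $\|H^{1/2}\Sigma H^{1/2}\|\le1/L$.

*Step (d).* Take $v_1,\dots,v_\nu$ from Lemma 4, with $x_0=\mu$ and target $b^*$. They can be found by (F2), since $\mathcal V$ is a union of polynomially many sets of bounded dimension.

Let $\Pi$ project onto the subspace of those $\xi$ for which $Q(\Sigma^{1/2}\xi,\cdot)$ vanishes at $\mu,c,v_1,\dots,v_\nu$. Put

$$
V=\Sigma^{1/2}\Pi,\qquad\hat C_j=V^TM_{Ge_j}V .
$$

By Lemma 3(ii), $\|\hat C_j\|\le1/L$. Since $I-\Pi$ has bounded rank, $\mathrm{Tr}\,\hat C_j$ differs from $\mathrm{Tr}(M_{Ge_j}\Sigma)$ by $O(1/L)$.

Every $x=\mu+V\xi$ satisfies $Q(v_l,x)=0$ and $Q(c,x)=Q(c,\mu)$. Moreover, the $j$th entry of $G(Q(x)-Q(\mu))$ is $\xi^T\hat C_j\xi$. Consequently, (8) and the first assertion of Lemma 6 give $e=O(1/L)$ in Lemma 4. The resulting correction has $|\tau|\le C_3/L$ and $|\alpha_l|\le C_3/\sqrt L$, where $C_3$ does not depend on the offsets. We choose

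$$
a_i=\frac{C_3}{\sqrt L}\sum_l|v_l|_i .
$$

The $v_l$ are bounded combinations of $O(1)$ vectors $g$ satisfying (7). Thus $a_i=O(1)$, and $3\sqrt L\,a_i\le O(1)+\max_g|g|_i^2/4$. So the offsets satisfy the hypothesis of Lemma 6 with $C_2=O(1)$.

Apply that lemma to the matrices $A_i/(1+1/L)$, and then compute the correction by (F2). We obtain $|Q(x')-b^*|\le\delta$ and

$$
|x'|_i\le(1+|\tau|)\,|x|_i+|\tau|\,|c|_i+a_i\le\sqrt\rho+O(L^{-1/2}).
$$

Squaring gives (6). Repetition raises the success probability to $1/2$. □

### 3.5 Approximation of $(\mathrm Q_{[m,k]})$

*Proof of Theorem 2* For each triple of Proposition 5, apply Proposition 7 in the variables $z=(z_0,y)$ with the following data.

- The $2d+1$ quadratic forms are the homogenized components of $f$ and $z_0^2$. The target is $(0,\dots,0,1)$ and the tolerance is $\eta$.
- The $m+1$ convex constraints are $|z_0c+Ry|_i^2\le(1+\eta)^2$ and $|z|^2\le C$, for a large enough constant $C$.

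Here $\sigma$ is polynomial in $m$ and $n$. For the correct triple, $(1,y^*)$ satisfies the hypothesis. The output has $|z_0^2-1|\le3\eta$, and dividing it by $z_0$ gives $y$ with

$$
|f(y)|\le4\eta,\qquad|y|^2=O(L),\qquad\|c+Ry\|^2\le\rho_m+O(1).
$$

The point $x'$ of Proposition 5(ii) is specified by $d+1$ quadratic inequalities, so (F1) finds one. It satisfies $\|x'-c-Ry\|=O(1/m)$, which proves the theorem. □

*Proof of Theorem 1* If $A_0\preceq0$, return $0$. Otherwise, a suitably scaled top eigenvector of $A_0$ is feasible. Together with $\sum_iA_i\succ0$, this shows that $|\ln v(\mathrm Q_{[m,k]})|$ is bounded by a polynomial in the input length. So polynomially many powers $\theta$ of $1+1/m$ include one with $\theta\le v(\mathrm Q_{[m,k]})\le(1+1/m)\theta$.

For each of them, apply Theorem 2 to $-A_0,B_1,\dots,B_k$, with $\beta=(-\theta,1,\dots,1)$ and $\delta=\min\{1,\theta\}/m$. For the correct $\theta$ we obtain $x$ with

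$$
\|x\|^2\le\rho',\qquad x^TB_jx\le1+\frac1m\le\rho',\qquad x^TA_0x\ge\Big(1-\frac1m\Big)\theta,
$$

where $\rho'=\rho_m+O(1)$. The point $x/\sqrt{\rho'}$ is feasible, and its ratio is $\rho'(1+O(1/m))=\rho_m+O(1)$. We return the best feasible point found. □

*Remark 1* Theorem 2 also covers a fixed number of inhomogeneous quadratic equations and inequalities, up to any prescribed additive error. Write each equation as two inequalities and homogenize with a variable $x_0$. Then add $x_0^2\le1$ to the convex constraints and $x_0^2=1$ to the others.

## 4 Comparison with the SDP relaxation

The scheme is not intended for computation, so we compare bounds on two examples.

*Example 1* This example, of the kind given by He et al. (2008), shows that the SDP value cannot serve as a benchmark for $k=2$. Let $t_1=x_1^2-x_2^2$, $t_2=2x_1x_2$ and $M\ge1$. Maximize $|x|^2+M(t_1+t_2)$ subject to $|x|^2\le1$, $M^2t_1\le1$ and $M^2t_2\le1$.

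The matrix $X=I/2$ gives $v(\mathrm{SDP})\ge1$. Feasible points satisfy $|x|^2\le|t_1|+|t_2|\le4M^{-2}-t_1-t_2$, so their value is at most $4/M$. The guarantee of Theorem 1 does not depend on $M$.

*Example 2* A standard random covering argument indicates the scale of the bound. Let $k=0$, $n=\lceil L^2\rceil$, $A_0=I$ and $A_i=u_iu_i^T$, where the $u_i$ are independent uniform unit vectors. Then $v(\mathrm{SDP})\ge n$. Put $t=\rho_m-2\ln\ln L-a$ for a large constant $a$.

For a unit vector $x$, the variable $\sqrt n\,u_i^Tx$ has density $\Omega(e^{-s^2/2})$ on $s^2\le3L$. Hence $n(u_i^Tx)^2\ge t+1$ with probability $\Omega(e^{a/2}L^2\ln L/m)$.

An $n^{-2}$-net of the sphere has $e^{O(L^2\ln L)}$ points. So, with positive probability, every net point satisfies this inequality for some $i$. For large $m$, every unit vector then has $n\|x\|^2\ge t$, and $v(\mathrm Q_{[m,0]})\le n/t$. The ratio of Theorem 1, for any fixed $k$, is therefore within $O(\ln\ln\ln m)$ of the best that the SDP relaxation can certify for $k=0$.

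## 5 Conclusion

For every fixed $k$, problem $(\mathrm Q_{[m,k]})$ with $\sum_iA_i\succ0$ admits a randomized polynomial-time approximation with ratio $2\ln m-5\ln\ln m+C(k)$, in the real arithmetic model. The method replaces the fixed ellipsoids of the partial ellipsoidal scheme by polynomially many local ones, adapted to the indefinite constraints.

We have not proved a matching hardness result, and for small $m$ the explicit ratios of Xu et al. (2023) may be better. Finding a version of the scheme with a small exponent and an explicit $C(k)$ remains open.
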